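# The Exact Price of Unknown Mixing Weights in Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a mixing matrix $\mathbf W$ by $(1-\delta)\mathbf I+\delta\mathbf W$ can shrink its spectral gap arbitrarily while leaving the graph unchanged. Lower bounds based on graph distance cannot detect this change. We determine what it costs a method whose coefficients are fixed before $\delta\in[1/\chi,1]$ is revealed. On every graph and for every nontrivial class of quadratic problems, the optimal linear rates $\rho_\chi$ with unknown $\delta$ and $\rho_1$ with known $\delta$ satisfy
$$\frac{1+\rho_\chi}{1-\rho_\chi}=\sqrt\chi\,\frac{1+\rho_1}{1-\rho_1}.$$
For smooth strongly convex objectives with condition number $\kappa$ and positive semidefinite mixing matrices with inverse gap at most $\tau$, we show that the optimal rate of such methods is exactly $(\sqrt{\kappa\tau}-1)/(\sqrt{\kappa\tau}+1)$. Two agents already force this rate, and a new single-loop tracking method attains it on every graph. The order $\sqrt{\kappa\tau}$ remains necessary for every network size and every diameter $D$ with $\tau\ge20D^2$. In contrast, measuring one scalar per agent removes the spectral gap entirely. This settles the fixed-mixing nonconvex minimax problem of You and Pu in the same parameter range.

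## 1 Introduction

Let $n\ge2$ agents occupy the nodes of a connected undirected graph $\mathcal G$, and let agent $i$ hold a function $f_i:\mathbb R^p\to\mathbb R$. Their common task is
$$\min_{x\in\mathbb R^p}\ f(x):=\frac1n\sum_{i=1}^nf_i(x).$$
Gossip methods communicate by multiplying with a mixing matrix $\mathbf W$, and their guarantees involve its inverse spectral gap $\tau_{\mathbf W}$. The best ones scale as $\sqrt{\tau_{\mathbf W}}$, a dependence usually described as optimal [2–5].

You and Pu [1] question this description. They observe that the lazy reweighting
$$\mathbf W^{(\delta)}:=(1-\delta)\mathbf I+\delta\mathbf W$$
of a positive semidefinite matrix divides $\tau_{\mathbf W}$ by $\delta$ without changing any link. They also point out that the usual spectral lower bound is a diameter bound on a path, rewritten in terms of the gap. On a reweighted path, the same argument gives the exponent $1/3$ in place of $1/2$. Their method Tree-RGT discards $\mathbf W$ and attains a rate governed by the diameter $D_{\mathcal G}$.

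An agent who knows $\delta$ can undo the reweighting locally. A gossip method designed for a whole class of matrices has no such knowledge: it runs one recursion, with the same stepsizes and momentum coefficients, on every member of the class. This suggests the following question.

> *How much does lazy reweighting slow down the best method whose coefficients are chosen before the weights?*

Our answer has three parts. We first compute the slowdown exactly, on every graph. We then use it to find the optimal rate under a spectral-gap constraint, and to show that the gap remains a barrier when the diameter is small. Finally, we show that a short calibration phase removes the barrier, even if multiplication by $\mathbf W$ is the only way to communicate.

### 1.1 Related Work

Three lines of work are closest to ours.

**Lower bounds and accelerated methods.** Scaman et al. [2] and Kovalev et al. [3] establish the complexity $\Theta(\sqrt{\kappa\tau}\log(1/\varepsilon))$, and a single-loop method attains the same order [13]. The lower bound splits Nesterov's chain [21] between distant agents, following [7]. Nonconvex analogues appear in [4, 5], and a recent refinement for nonuniform convexity in [6]. These bounds all rest on graph distance, so they produce a factor $\sqrt\tau$ only when $D_{\mathcal G}=\Omega(\sqrt\tau)$.

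On quadratics, Chebyshev iteration applied to the dual problem of [2] has rate $(\sqrt{\kappa\tau}-1)/(\sqrt{\kappa\tau}+1)$. For general objectives, triple momentum [12] applied to that problem has rate $1-1/\sqrt{\kappa\tau}$. We attain the former rate for general objectives and prove that it is optimal.

**Methods with predetermined coefficients.** Arjevani and Shamir [8] study such methods in centralized optimization under the name *oblivious*. Our class is essentially that of Colla and Hendrickx [9]. They show, within a semidefinite relaxation of the consensus step, that the worst case of a given method is often independent of $n$. Zhang et al. [10] use analytic interpolation to optimize over time-invariant distributed gradient methods. Our upper bounds share that viewpoint and use an exponentially weighted small-gain argument, as in [11]. Our lower bounds allow arbitrary memory, unlimited local computation, and coefficients that vary with time and agent.

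**Incomplete polynomials and exact averaging.** Polynomials with a high-order zero at the origin were studied by Lorentz [14]; see also [15]. The square-root threshold in Lemma 5.2 belongs to that theory, and we give direct proofs of the estimates we need. Forced zeros also drive the direct product theorems of [16]. Exact averaging in twice the radius is classical [18], and learning coefficients by running the network on known inputs appears in [17]. Section 4 combines these two ideas.

### 1.2 Main Contributions

- **An exact product law.** Unknown laziness multiplies $(1+\rho)/(1-\rho)$ by exactly $\sqrt\chi$ (Theorem 2.2). The proof converts methods in both directions, so it applies even when the optimal rate for known weights has not been determined.

- **The optimal rate under a gap constraint.** A tracking method with one multiplication per iteration converges at the rate $(\sqrt{\kappa\tau}-1)/(\sqrt{\kappa\tau}+1)$ (Theorem 3.1). No fixed-coefficient method is faster, even for two agents. On every fixed graph, the inverse-gap exponent is $1/2$ (Theorem 3.2).

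- **A separation in the nonconvex setting.** For the templates of [1], the fixed-mixing complexity depends on the diameter and not on the gap (Theorem 4.1). With fixed coefficients, the transient lasts $\Omega(n\tau)$ rounds (Theorem 4.2).

| Quantity | Earlier results | This paper |
|---|---|---|
| Optimal fixed-coefficient rate | $1-\Theta(1/\sqrt{\kappa\tau})$ [2, 3] | $\dfrac{\sqrt{\kappa\tau}-1}{\sqrt{\kappa\tau}+1}$ |
| Diameters at which $\sqrt{\kappa\tau}$ is necessary | $D=\Omega(\sqrt\tau)$ [2] | $1\le D\le\sqrt{\tau/20}$, any $n>D$ |
| Network factor for fixed-mixing templates | open [1] | $\Theta(D)$ for $\tau\ge20D^2$ |

*Table 1. Comparison with earlier results.*

### 1.3 Notation and Assumptions

**Graph and communication notation.** A *mixing matrix* on $\mathcal G$ is symmetric, nonnegative and doubly stochastic, and its positive off-diagonal entries are exactly the links of $\mathcal G$. Let $\mathbf J=\mathbf 1\mathbf 1^\top/n$ and $\tau_{\mathbf W}=(1-\|\mathbf W-\mathbf J\|_2)^{-1}$. We write $\mathsf W_{\mathcal G,\tau}$ for the set of positive semidefinite mixing matrices on $\mathcal G$ with $\tau_{\mathbf W}\le\tau$. An *array* is an $n\times p$ matrix whose $i$-th row is held by agent $i$.

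**Rate notation.** Put $g(s):=(1+s)/(1-s)$, with $g(1)=\infty$. We use the elementary facts
$$g\Big(\frac{s-s'}{1-ss'}\Big)=\frac{g(s)}{g(s')}\quad(|s|,|s'|<1),\qquad g(s)\ge\frac2{\log(1/s)}\quad(0<s<1).\tag{1}$$

**Assumption 1.1 (Smooth strongly convex objectives).** Each $f_i$ is $1$-strongly convex and $\kappa$-smooth, where $\kappa>1$, and $\|\nabla f_i(0)\|\le1$.

The last condition only fixes the scale. Let $\mathsf F_\kappa$ be the class of these instances, in all dimensions, and let $\mathsf Q_\kappa$ consist of its quadratic members. More generally, a *quadratic class* is any set of instances with affine gradients whose minimizers $x^\star$ are unique and uniformly bounded.

### 1.4 Organization of the Paper

Section 2 presents the product law. Section 3 treats spectral-gap constraints, and Section 4 treats nonconvex objectives. Section 5 states the supporting estimates, and Section 6 concludes. The appendices contain the proofs.

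## 2 Lazy Reweighting and Fixed-Coefficient Methods

### 2.1 The Algorithm Class

**Definition 2.1.** A *$T$-round fixed-coefficient method* is a finite program. Every agent starts with the zero vector and stores all vectors that it computes. There are three kinds of steps.

1. *Combination.* An agent forms a linear combination of its stored vectors.
2. *Oracle call.* Given a stored $v$ and scalars $a,b$, agent $i$ obtains the solution $x$ of $ax+b\nabla f_i(x)=v$, together with $\nabla f_i(x)$. The equation must be uniquely solvable throughout the instance class.
3. *Round.* Finitely many stored arrays are simultaneously multiplied by $\mathbf W$. There are at most $T$ rounds.

The output $\hat x$ is a linear combination of vectors stored by any of the agents. All scalars are fixed in advance. They may depend on the agent, the step, $T$, the graph, and the classes of matrices and instances.

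Oracle calls include gradients, proximal steps and conjugate gradients $\nabla f_i^*$. The class contains DSGD, gradient tracking, EXTRA and the accelerated methods of [2, 3, 5], once they are tuned to the class parameters.

Fix an instance class. For a nonempty set $\mathsf W$ of mixing matrices on $\mathcal G$, define
$$e_T(\mathsf W):=\inf_{\text{methods}}\ \sup_{\mathbf W\in\mathsf W,\ \text{instances}}\|\hat x-x^\star\|,\qquad\rho(\mathsf W):=\limsup_{T\to\infty}e_T(\mathsf W)^{1/T},$$
and let $\Gamma(\mathsf W):=g(\rho(\mathsf W))$. When $\Gamma$ is large, accuracy $\varepsilon$ costs about $\frac12\Gamma\log(1/\varepsilon)$ rounds.

If $\mathsf W$ is a single matrix, an agent can send any vector to a neighbor, who divides by the known weight. The value of $\Gamma$ then depends only on the graph, and we denote it by $\Gamma(\mathcal G)$.

### 2.2 An Exact Product Law

For $\chi\ge1$, let
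$$\mathsf W^{[\chi]}:=\{\mathbf W^{(\delta)}:\ \mathbf W\in\mathsf W,\ 1/\chi\le\delta\le1\}.$$
A message that has crossed $k$ links carries the unknown factor $\delta^k$. The method can cancel this factor only by further multiplications. The relevant approximation error is
$$E_{T,k}:=\min\Big\{\max_{1/\chi\le\delta\le1}|1-\theta(\delta)|:\ \theta\in\mathbb R[\delta],\ \deg\theta\le T,\ \delta^{k+1}\text{ divides }\theta\Big\}.$$
Note that $E_{T,k}=1$ for $k\ge T$.

**Theorem 2.2 (Product law).** *Fix a quadratic class with $e_0>0$, and let $\chi>1$. For every $\mathsf W$ and $T$,*
$$e_T(\mathsf W^{[\chi]})\ge\max_{k\ge0}E_{T,k}\,e_k(\mathsf W),\qquad\Gamma(\mathsf W^{[\chi]})\ge\sqrt\chi\,\Gamma(\mathsf W).\tag{2}$$
*If $\mathsf W$ is a single mixing matrix on $\mathcal G$, then also*
$$e_T(\mathsf W^{[\chi]})\le2\sum_{k=0}^TE_{T,k}\,e_k(\mathsf W),\qquad\Gamma(\mathsf W^{[\chi]})=\sqrt\chi\,\Gamma(\mathcal G).\tag{3}$$

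*Proof.* See Appendix A.1.

The condition $e_0>0$ only excludes classes that need no communication. For a single matrix, the theorem determines the minimax error at every horizon up to the factor $2(T+1)$. The cost of the topology and the cost of the unknown weights multiply, with no constant lost.

### 2.3 Beyond Quadratic Objectives

The same slowdown can be attained for nonlinear contractions. Let each agent hold a tuple $z_i$ of vectors. Call $\Phi$ a *one-round map* if $[\Phi(\mathbf Z)]_i=\sum_j\Phi_{ij}(z_j)$, where $j$ ranges over $i$ and its neighbors, and agent $j$ evaluates $\Phi_{ij}$ by steps 1 and 2.

**Theorem 2.3 (Contractions under unknown laziness).** *Let $\Phi$ be a one-round map with $\|\Phi(\mathbf Z)-\mathbf Z^\star\|\le q\|\mathbf Z-\mathbf Z^\star\|$ for all $\mathbf Z$, where $0<q<1$ and the norm comes from an inner product. Define $\rho$ by $g(\rho)=\sqrt\chi\,g(q)$. For every mixing matrix $\mathbf W$ on $\mathcal G$, there is a fixed-coefficient iteration that, after $t$ rounds with any $\mathbf W^{(\delta)}$, $1/\chi\le\delta\le1$, satisfies*
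$$\|\mathbf Z^{(t)}-\mathbf Z^\star\|\le\frac{\rho^{t+1}}{q\sqrt{1-\rho^2}}\|\mathbf Z^\star\|.$$

*Proof.* See Appendix A.2.

The upper bounds in this section multiply many arrays per round. The methods of the next two sections multiply only one.

## 3 Optimality under a Spectral-Gap Constraint

### 3.1 A Single-Loop Tracking Method

Suppose that the method knows only $\kappa$ and a bound $\tau>1$ on the inverse gap. Set
$$\rho=\frac{\sqrt{\kappa\tau}-1}{\sqrt{\kappa\tau}+1},\qquad\beta=\frac{\sqrt\tau-\sqrt\kappa}{\sqrt\tau+\sqrt\kappa},\qquad\mathbf M=(1+\rho\beta)\mathbf I-(1+\rho)(1+\beta)(\mathbf I-\mathbf W).$$
Under Assumption 1.1, the map
$$N_i(x):=\frac{(\kappa+1)x-2\nabla f_i(x)}{\kappa-1}$$
is nonexpansive. Let $N$ apply these maps row by row.

**Algorithm 1 (Gap-optimal tracking).** All arrays with a negative index are zero. For $t=0,1,\dots$, compute $\mathbf V^{(t)}=\mathbf M\mathbf Y^{(t-1)}$ and solve locally
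$$\begin{aligned}\mathbf N^{(t)}&=N(\mathbf X^{(t)}),\\ \mathbf Y^{(t)}&=\mathbf V^{(t)}-\rho\beta\,\mathbf Y^{(t-2)}+\mathbf N^{(t)}-\mathbf N^{(t-1)},\\ \mathbf X^{(t)}&=\rho^2\mathbf X^{(t-1)}+\rho\mathbf V^{(t)}-\rho^3\mathbf Y^{(t-2)}-\beta\mathbf Y^{(t)}.\end{aligned}$$

For agent $i$, these equations reduce to $x+\beta N_i(x)=v$ with $v$ known. This is one oracle call, and it is well posed because $|\beta|<1$. The iterate $\mathbf X^{(t)}$ is available after $t$ rounds.

**Theorem 3.1 (Convergence of Algorithm 1).** *Under Assumption 1.1, for every graph and every $\mathbf W\in\mathsf W_{\mathcal G,\tau}$,*
$$\|\mathbf X^{(t)}-\mathbf X^\star\|_F\le\frac{\rho^{t+1}}{(1-|\beta|)\sqrt{1-\rho^2}}\|N(\mathbf X^\star)\|_F,\qquad\mathbf X^\star:=\mathbf 1(x^\star)^\top.$$
*In particular, $\Gamma(\mathsf W_{\mathcal G,\tau})\le\sqrt{\kappa\tau}$ for the class $\mathsf F_\kappa$.*

*Proof.* See Appendix B.1.

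For a fixed horizon, each implicit step can be replaced by sufficiently many iterations of $x\mapsto v-\beta N_i(x)$. The resulting error is uniformly small over $\mathsf F_\kappa$. Gradients alone therefore give the same rate per round.

### 3.2 Lower Bounds at Every Diameter and on Every Graph

Write $\Gamma_{\mathcal G}(\tau)$ for $\Gamma(\mathsf W_{\mathcal G,\tau})$ over $\mathsf Q_\kappa$. Lower bounds on this quantity also hold over $\mathsf F_\kappa$.

**Theorem 3.2 (The spectral gap as a barrier).**

*(a) If $\mathcal G$ is complete and $n$ is even, then $\Gamma_{\mathcal G}(\tau)=\sqrt{\kappa\tau}$ for every $\tau>1$.*

*(b) For every $1\le D<n$, there is an $n$-node graph of diameter $D$ such that*
$$\Gamma_{\mathcal G}(\tau)\ge\tfrac1{100}\sqrt{(\kappa-1)\tau}\qquad\text{for all }\tau\ge20D^2.$$

*(c) On every graph, $\Gamma_{\mathcal G}(\tau)/\sqrt\tau$ is nondecreasing wherever it is defined. If $\mathcal G$ has a matching with $\nu$ edges, then*
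$$\Gamma_{\mathcal G}(\tau)\ge\frac{\sqrt{\nu/n}}{15\log_2(2n)}\sqrt{(\kappa-1)\tau}\qquad\text{for all }\tau\ge32n^2.$$

*Proof.* See Appendix B.2.

Part (a) shows that Algorithm 1 has exactly the optimal worst-case rate, and that no network is harder than a single link. In part (b), the graph for $D=n-1$ is the path. On the reweighted paths of [1], where $\tau=\Theta(n^3)$, fixed-coefficient methods therefore pay $\tau^{1/2}$, although distance forces only $\tau^{1/3}$. Regular graphs and bounded-degree graphs have $\nu=\Omega(n)$, so part (c) is tight on them up to the logarithm.

**Remark 3.3 (Knowing the gap exactly does not help).** Take the Kronecker product of each matrix used for part (b) with the two-node matrix $\mathbf J^{(1/\tau)}$. This doubles $n$, preserves the diameter, and makes $\tau_{\mathbf W}=\tau$ for every matrix in the family. Lemma 5.4 applies with unchanged parameters, so the same lower bound holds.

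## 4 The Fixed-Mixing Minimax Problem

We now turn to the setting of [1]. Each $f_i$ is $L$-smooth and possibly nonconvex, and $f(0)-\inf f\le\Delta$. In each round, an agent makes at most $B$ independent calls to an unbiased gradient oracle of variance at most $\sigma^2$. Let $\mathsf P_{n,D,\tau}$ contain the graph–matrix pairs with $n$ nodes, diameter $D$ and $\tau_{\mathbf W}\le\tau$.

A *template* is a method that is chosen before the pair and communicates only by multiplying with $\mathbf W$. It must be zero-respecting: an agent can use a coordinate of the decision variable only after its oracle or a neighbor has revealed it. Local computation is otherwise unrestricted. Let $\mathsf T^{\rm mix}_\varepsilon$ be the least number of rounds in which a template guarantees $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ over $\mathsf P_{n,D,\tau}$. Its value is left open in [1].

### 4.1 Calibration Removes the Gap

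**Algorithm 2 (Calibrated averaging).** Agent $1$ is the root and has level $0$. In each multiplication, agents that are not mentioned input zero.

- *Calibration, performed once.* For $k=1,\dots,D$, the agents of level $k-1$ input the scalar $1$. An agent $i$ without a level that receives a positive value stores it as $a_i$ and takes level $k$.
- *Aggregation of vectors $s_i$.* For $k=D,\dots,1$, the agents of level $k$ input $s_i/a_i$. Each agent $j$ of level $k-1$ adds what it receives to $s_j$.
- *Dissemination of $s=s_1/n$.* For $k=1,\dots,D$, the agents of level $k-1$ input $s$. Each agent $i$ of level $k$ divides what it receives by $a_i$.

**Theorem 4.1 (Fixed-mixing complexity).** *Algorithm 2 computes exact averages on every pair of diameter $D$, without prior knowledge of $\mathbf W$. There is a numerical constant $c>0$ such that, for $1\le D<n$, $\tau\ge20D^2$ and $\varepsilon^2\le cL\Delta$,*
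$$\mathsf T^{\rm mix}_\varepsilon=\Theta\Big(\frac{\Delta L\sigma^2}{nB\varepsilon^4}+\frac{\Delta LD}{\varepsilon^2}\Big).$$

*Proof.* See Appendix C.1.

### 4.2 Transient Iterations with Fixed Coefficients

Algorithm 2 divides by measured quantities, which Definition 2.1 excludes. With fixed coefficients, the gap reappears in the time-averaged criterion used in [1]. Let $\Delta_f=f(0)-\inf f$ and $H_0=\frac1n\sum_i\|\nabla f_i(0)\|^2$.

**Theorem 4.2 (Transient lower bound).** *Let $1\le D<n$, $\tau\ge20D^2$, $T\ge1$ and $L,R>0$. For each $t<T$, let $\hat x^{(t)}$ be the output of a $t$-round fixed-coefficient method with exact gradients. There are a pair in $\mathsf P_{n,D,\tau}$ and $L$-smooth objectives with $L\Delta_f+H_0\le R$ such that*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(\hat x^{(t)})\|^2\ge cR\min\Big\{1,\frac{\sqrt\tau}T\Big\},$$
*where $c>0$ is a numerical constant.*

*Proof.* See Appendix C.2.

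With $R$ and $\sigma$ fixed, such a method therefore needs $\Omega(n\tau)$ transient rounds before this average follows the centralized rate $\mathcal O((nT)^{-1/2})$. The bound $n\tau\log n$ listed in [1] for DeTAG and MG-DSGD is thus within a logarithm of the best possible with fixed coefficients, even at diameter one.

## 5 Polynomial and Feedback Estimates

In the first two lemmas, $q\in(0,1)$ is arbitrary, and $z_0$ and $\rho$ are defined by
$$g(z_0)=\sqrt\chi,\qquad g(\rho)=\sqrt\chi\,g(q).$$
By (1), we have $z_0<\rho$ and $q=(\rho-z_0)/(1-\rho z_0)$.

**Lemma 5.1 (A filter for an unknown gain).** *There are real polynomials $c_s$, with $\deg c_s\le s$ and $c_s(0)=0$, such that for every $\delta\in[1/\chi,1]$ the series $S_\delta(z)=\sum_{s\ge1}c_s(\delta)z^s$ maps the open unit disc into itself and satisfies $S_\delta(\rho)=q$.*

**Lemma 5.2 (Cancelling a power of $\delta$).** *Let $\chi>1$.*

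*(i) $E_{T,k}\le q^{-k-1}\rho^{T+1}/(1-\rho)$.*

*(ii) $\sum_{T\ge0}\rho^{-T}E_{T,k}\ge\frac\rho2(q^{-k-1}-1)$, and $E_{T,0}\ge z_0^T$.*

*(iii) $E_{T,d-1}\ge1/4$ whenever $d\ge1$ and $T\le d\sqrt\chi/3$. This also holds for $\chi=1$.*

The next lemma turns a bounded filter into a convergence guarantee.

**Lemma 5.3 (Feedback bound).** *Let $\Psi_s$ be operators on a real finite-dimensional inner product space. Suppose that $\Psi(z)=\sum_{s\ge0}\Psi_sz^s$ has norm at most $1$ for $|z|<1$, and that $\|\Psi_0\|<1$. Let $0<\rho<1$, let $X^\star=\Psi(\rho)N^\star$, and suppose that $\|N(X)-N^\star\|\le\|X-X^\star\|$ for all $X$. If $X_t=\sum_{s=0}^t\rho^s\Psi_sN(X_{t-s})$ for all $t\ge0$, then*
$$\|X_t-X^\star\|\le\frac{\rho^{t+1}\|N^\star\|}{(1-\|\Psi_0\|)\sqrt{1-\rho^2}}.$$

Finally, consider a family $\mathbf W(\delta)=\mathbf W_0+\delta\mathbf W_1$ of symmetric matrices. Call a link of its support *weak* if the corresponding entry of $\mathbf W_0$ is zero. In a lazy family, every link is weak.

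**Lemma 5.4 (A chain across weak links).** *Suppose that $\mathbf W(\delta)$ lies in the closure of $\mathsf W$ for all $\delta\in[1/\chi,1]$. Let $\mathcal S_0,\mathcal S_1$ be sets of $\alpha n/2$ agents each, such that every path between them in the support contains at least $r\ge1$ weak links. Define $q$ by $g(q)^2=1+\alpha(\kappa-1)$. Then, over $\mathsf Q_\kappa$ and for all $k\ge1$,*
$$e_T(\mathsf W)\ge\frac{\alpha(1-q)}2\,q^kE_{T,kr-1},\qquad\Gamma(\mathsf W)\ge\frac r3\sqrt{\chi\alpha(\kappa-1)}.$$

The four lemmas are proved in Appendix D.

## 6 Conclusion

Whether the spectral gap limits a method depends on whether its coefficients can respond to the weights. If they cannot, unknown laziness costs exactly $\sqrt\chi$, and the optimal rate under a gap constraint is $(\sqrt{\kappa\tau}-1)/(\sqrt{\kappa\tau}+1)$. If they can, one measured scalar per agent restores the diameter rate.

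Three questions remain open. We do not know the best constant in Theorem 3.2(c), particularly on stars. For nonconvex objectives, our fixed-coefficient bound covers the time-averaged criterion but not arbitrary output rules. Finally, we have not determined $\mathsf T^{\rm mix}_\varepsilon$ for $\tau<20D^2$, where the upper bound of Theorem 4.1 still holds.

## Appendix A. Proofs for Section 2

We use the following observation twice. Apply $\mathbf I-\mathbf W^{(\delta)}$ to an array whose only nonzero row is $v$, at agent $j$. Then $j$ obtains $\delta(1-[\mathbf W]_{jj})v$, and each neighbor $i$ obtains $-\delta[\mathbf W]_{ij}v$. If $\mathbf W$ is known, one round therefore delivers $\delta v$ to $j$ and to all its neighbors. This can be done for any finite number of vectors at once.

### A.1 Proof of Theorem 2.2

On a quadratic instance, each oracle call is an affine map $O$ of its input.

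**Compression.** We prove the first inequality in (2). For $k\ge T$ it follows from $\mathsf W\subseteq\mathsf W^{[\chi]}$, so let $k<T$. The number $E_{T,k}>0$ is the distance from $1$ to the span of $\delta^{k+1},\dots,\delta^T$ in $C[1/\chi,1]$. By the Hahn–Banach theorem, there is a signed measure $\xi$ on this interval, of total variation $1/E_{T,k}$, with
$$\int d\xi=1,\qquad\int\delta^j\,d\xi=0\quad(k<j\le T).$$

Run a $T$-round method with $\mathbf W^{(\delta)}$. Every stored vector is a polynomial $v=\sum_{j\le T}v^{[j]}\delta^j$. We claim that $j$ rounds with $\mathbf W$ compute the coefficients of order at most $j$ of *all* stored vectors. The three kinds of steps act on coefficients as follows.

- Combinations act coefficientwise.
- The order-$j$ coefficient of $O(v)$ is $O(v^{[0]})$ for $j=0$, and $O(v^{[j]})-O(0)$ otherwise.
- The order-$j$ coefficient of $\mathbf W^{(\delta)}\mathbf Y$ is $\mathbf Y^{[j]}-(\mathbf I-\mathbf W)\mathbf Y^{[j-1]}$, where $\mathbf Y^{[-1]}=0$.

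Order zero thus needs no communication. Once order $j-1$ is known, one round forms all the products $\mathbf W\mathbf Y^{[j-1]}$. Each agent then computes order $j$ by going through the program locally. This proves the claim.

Consequently,
$$\int\hat x(\delta)\,d\xi=\sum_{j\le k}\Big(\int\delta^j\,d\xi\Big)\hat x^{[j]}$$
is the output of a $k$-round method whose coefficients do not depend on $\mathbf W\in\mathsf W$. Its error is at most $\sup_\delta\|\hat x(\delta)-x^\star\|/E_{T,k}$, as required.

**Dilation.** Let $\mathsf W=\{\mathbf W\}$ and $\eta>0$. For each $k\le T$, take a $k$-round method for $\mathbf W$ whose output $x_k$ has error at most $e_k+\eta$. We emulate these methods in parallel with $\mathbf W^{(\delta)}$, so that after round $j$ the agents hold $\delta^j$ times every vector computed so far.

Rounds preserve this property by the observation above. Oracle calls preserve it because
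$$\delta^jO(v)=O(\delta^jv)-O(0)+\delta^jO(0),$$
where $O(0)$ is computed at the start and scaled with the other vectors. Hence $\delta^jx_k$ is an admissible output whenever $k\le j\le T$.

Let $\theta_k$ attain $E_{T,k}$, and output $\hat x=x_0+\sum_{k<T}\theta_k(\delta)(x_{k+1}-x_k)$. Then
$$\hat x-x^\star=(x_T-x^\star)-\sum_{k<T}(1-\theta_k(\delta))(x_{k+1}-x_k).$$
Since $\|x_{k+1}-x_k\|\le2e_k+2\eta$, letting $\eta\to0$ proves the inequality in (3).

**Rates.** By compression and Lemma 5.2(ii), $e_T(\mathsf W^{[\chi]})\ge e_0z_0^T$. Hence $\rho(\mathsf W^{[\chi]})\ge z_0$. If this rate equals $1$, the second inequality in (2) is trivial. Otherwise take $\rho\in(\rho(\mathsf W^{[\chi]}),1)$ and the corresponding $q\in(0,1)$. For every $k$,
$$\frac\rho2(q^{-k-1}-1)\,e_k(\mathsf W)\le\sum_T\rho^{-T}E_{T,k}\,e_k(\mathsf W)\le\sum_T\rho^{-T}e_T(\mathsf W^{[\chi]})<\infty.$$
Thus $\rho(\mathsf W)\le q$, that is, $\sqrt\chi\,\Gamma(\mathsf W)\le g(\rho)$. Letting $\rho$ decrease to $\rho(\mathsf W^{[\chi]})$ proves (2).

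For a single matrix with $\rho(\mathsf W)<1$, take $q\in(\rho(\mathsf W),1)$. Then $e_k(\mathsf W)=\mathcal O(q^k)$. Dilation and Lemma 5.2(i) give $e_T(\mathsf W^{[\chi]})=\mathcal O((T+1)\rho^T)$. Letting $q$ decrease to $\rho(\mathsf W)$ proves the equality in (3). If $\rho(\mathsf W)=1$, both sides are infinite. ∎

### A.2 Proof of Theorem 2.3

With $c_s$ from Lemma 5.1, set $\mathbf Z^{(0)}=0$ and
$$\mathbf Z^{(t)}=\frac1q\sum_{s=1}^t\rho^sc_s(\delta)\,\Phi(\mathbf Z^{(t-s)}).$$
If $\mathbf Z^{(u)}$ is available after round $u$, then $\delta^j\Phi(\mathbf Z^{(u)})$ is available after round $u+j$ for each $j\ge1$. Since $c_s$ involves only $\delta,\dots,\delta^s$, the iterate $\mathbf Z^{(t)}$ is available after round $t$. Now apply Lemma 5.3 with $\Psi=S_\delta\mathbf I$, $N=\Phi/q$ and $N^\star=\mathbf Z^\star/q$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3.1

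We have $g(\rho)g(\beta)=\tau>1$ and $g(\rho)/g(\beta)=\kappa>1$. Hence $\rho>|\beta|$, and
$$\frac{(1+\rho)(1+\beta)}\tau=(1-\rho)(1-\beta),\qquad\frac{\rho-\beta}{1-\rho\beta}=\frac{\kappa-1}{\kappa+1}.\tag{4}$$
For formal generating series in $\zeta$, Algorithm 1 reads
$$(\mathbf I-\zeta\mathbf M+\rho\beta\zeta^2\mathbf I)\mathbf Y=(1-\zeta)\mathbf N,\qquad(1-\rho^2\zeta)\mathbf X=-(\beta\mathbf I-\rho\zeta\mathbf M+\rho^3\zeta^2\mathbf I)\mathbf Y.$$
Therefore $\mathbf X=\Psi(\rho\zeta)\mathbf N$, where $\Psi(z)$ acts on the eigenspace of $\mathbf M$ with eigenvalue $m$ as
$$\psi_m(z)=\frac{z-\rho}{1-\rho z}\cdot\frac{\beta-mz+\rho z^2}{\rho-mz+\beta z^2}.$$

On the consensus subspace, $m=1+\rho\beta$. The two quadratics factor as $(\beta-z)(1-\rho z)$ and $(\rho-z)(1-\beta z)$. Thus $\psi_m(z)=(z-\beta)/(1-\beta z)$, which maps the disc into itself.

On the orthogonal complement, the eigenvalues of $\mathbf I-\mathbf W$ lie in $[1/\tau,1]$. By (4), this gives $|m|\le\rho+\beta$. For $|z|<1$,
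$$\begin{aligned}&|\rho-mz+\beta z^2|^2-|\beta-mz+\rho z^2|^2\\&\qquad=(\rho-\beta)(1-|z|^2)\big[(\rho+\beta)(1+|z|^2)-2m\operatorname{Re}z\big]>0.\end{aligned}$$
So $\psi_m$ again maps the disc holomorphically into itself, and $\psi_m(\rho)=0$.

Since $\mathbf M$ is symmetric, we conclude that $\|\Psi(z)\|_2\le1$, $\Psi(0)=-\beta\mathbf I$ and $\Psi(\rho)=\frac{\kappa-1}{\kappa+1}\mathbf J$. The condition $\nabla f(x^\star)=0$ gives $\Psi(\rho)N(\mathbf X^\star)=\mathbf X^\star$. Lemma 5.3 now yields the bound. It is uniform over $\mathsf F_\kappa$, because $\|x^\star\|\le1$ and hence $\|N_i(x^\star)\|\le1+2/(\kappa-1)$. ∎

### B.2 Proof of Theorem 3.2

**Part (a).** Apply Lemma 5.4 to $\mathsf W=\{\mathbf J\}$ and the family $\mathbf J^{(\delta)}$, with $\chi=\alpha=r=1$ and $k=T+1$. Since $E_{T,T}=1$, we obtain $\Gamma(\{\mathbf J\})\ge g(q)=\sqrt\kappa$. As $\{\mathbf J\}^{[\tau]}\subseteq\mathsf W_{\mathcal G,\tau}$, Theorem 2.2 gives $\Gamma_{\mathcal G}(\tau)\ge\sqrt{\kappa\tau}$. Theorem 3.1 gives the reverse inequality.

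**Part (b).** Split the agents into layers $V_0,\dots,V_D$ whose sizes differ by at most one. Each layer has at least $n/(4D)$ agents. Join all agents that lie in equal or consecutive layers. The resulting graph has diameter $D$.

Put $\omega=n/(20D)$. Give the links between $V_a$ and $V_{a+1}$ the weight $\omega/(|V_a||V_{a+1}|)$, and give the links inside a layer the weight $1/(10n)$. Off-diagonal row sums are below $1/2$, so the resulting mixing matrix $\mathbf W$ is positive semidefinite.

To bound its gap, take $x\in\mathbb R^n$ and let $u_a$ be its value at an independent uniform agent of $V_a$. Then
$$\mathcal E:=x^\top(\mathbf I-\mathbf W)x\ge\omega\sum_{a<D}\mathbb E(u_a-u_{a+1})^2.$$
For $a\ge1$, Jensen and Cauchy–Schwarz give $\mathbb E(u_a-\mathbb Eu_0)^2\le\mathbb E(u_a-u_0)^2\le D\mathcal E/\omega$. Also, $\operatorname{Var}u_0\le\mathbb E(u_0-u_1)^2\le\mathcal E/\omega$. Hence $\sum_i(x_i-\mathbb Eu_0)^2\le20D^2\mathcal E$, and so $\tau_{\mathbf W}\le20D^2$.

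The first $\lfloor D/3\rfloor+1$ layers contain at least $n/12$ agents, and so do the last. These groups contain sets $\mathcal S_0,\mathcal S_1$ of equal size, with $\alpha\ge1/6$, at distance $r\ge D/3$. Lemma 5.4, applied to $\mathbf W^{(\delta)}$ with $\chi=\tau/(20D^2)$, gives
$$\Gamma_{\mathcal G}(\tau)\ge\frac D9\sqrt{\frac{(\kappa-1)\tau}{120D^2}}\ge\frac{\sqrt{(\kappa-1)\tau}}{100}.$$

**Part (c).** We have $e_0>0$ by Lemma 5.4, and $\mathsf W_{\mathcal G,\tau}^{[\chi]}\subseteq\mathsf W_{\mathcal G,\chi\tau}$. Monotonicity therefore follows from (2).

For the lower bound, extend the matching to a spanning tree. Root the tree at a centroid, so that every edge $e$ has $m_e\le n/2$ nodes below it. Let $\Lambda=\log_2(2n)$. For some power of two $m$, at least $\nu/\Lambda$ matching edges satisfy $m\le m_e<2m$. Call these edges *good*.

Two good edges below a common good edge lie on one root path, since otherwise that edge would have at least $2m$ nodes below it. The good edges therefore form chains, which lead into disjoint subtrees. List the chain lengths as $r_1\ge r_2\ge\cdots$. Since $\sum_{j\le n}1/j\le\Lambda$, some index $P$ satisfies $Pr_P\ge\nu/\Lambda^2$. Put $r=r_P$, and let $F$ consist of $r$ edges from each of the $P$ longest chains.

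Each chain has at least $m$ nodes below its lowest edge. If $P\ge2$, form $\mathcal S_0$ and $\mathcal S_1$ from two disjoint groups of $\lfloor P/2\rfloor$ of these chains, taking $m$ such nodes per chain. If $P=1$, take $m$ nodes below the chain and $m$ nodes outside its subtree. In both cases $\alpha\ge2Pm/(3n)$, and every tree path between the two sets contains at least $r$ edges of $F$.

Give the edges of $F$ the weight $\delta/4$. Give every other tree edge $ij$ the weight $1/(4\max\{d_i,d_j\})$, where $d_i$ is the degree in the tree. Because $F$ is a matching, off-diagonal row sums are below $1/2$ for $\delta\le1$.

Let $\mathcal E_F$ and $\mathcal E'$ be the contributions of the two kinds of edges to $x^\top(\mathbf I-\mathbf W(\delta))x$. A root path contains at most $r$ edges of $F$, and each edge of $F$ lies on fewer than $2m$ root paths. The inverse weights of the other edges on a path sum to at most $8\sum_id_i\le16n$. Cauchy–Schwarz gives
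$$\sum_i(x_i-x_{\rm root})^2\le\frac{16rm}\delta\,\mathcal E_F+32n^2\,\mathcal E'.$$
Put $\chi=\tau/(16rm)$, which exceeds $1$ because $r,m\le n/2$. Then $\tau_{\mathbf W(\delta)}\le\tau$ for $\delta\in[1/\chi,1]$.

Adding small weights on the non-tree links preserves this bound and positive semidefiniteness. Hence $\mathbf W(\delta)$ lies in the closure of $\mathsf W_{\mathcal G,\tau}$. By Lemma 5.4,
$$\Gamma_{\mathcal G}(\tau)\ge\frac13\sqrt{\frac{Pr(\kappa-1)\tau}{24n}}\ge\frac1{15\Lambda}\sqrt{\frac{\nu(\kappa-1)\tau}n}.\qquad∎$$

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

**Upper bound.** All link weights are positive. By induction, calibration gives agent $i$ the level $h_i=\operatorname{dist}_{\mathcal G}(1,i)$ and, for $i\ne1$, the value $a_i=\sum_{j:h_j=h_i-1}[\mathbf W]_{ij}>0$. By symmetry of $\mathbf W$, aggregation step $k$ adds to level $k-1$ the total
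$$\sum_{j:h_j=k-1}\ \sum_{i:h_i=k}[\mathbf W]_{ji}\frac{s_i}{a_i}=\sum_{i:h_i=k}s_i.$$
The root therefore obtains the exact sum. In dissemination, agent $i$ receives $a_is$ and recovers $s$. Each average thus takes $2D$ rounds.

Use these averages to run SGD with stepsize $1/L$ and $b=\lceil2\sigma^2/(n\varepsilon^2)\rceil$ samples per agent, taking at least one. After $K=\lceil4L\Delta/\varepsilon^2\rceil$ steps, the descent lemma shows that a uniformly random iterate satisfies
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}K+\frac{\sigma^2}{nb}\le\varepsilon^2.$$
The total cost is $D+K(\lceil b/B\rceil+2D)$ rounds.

**Lower bound.** By [19, Theorem 1], when $\varepsilon^2\le cL\Delta$ there are an $L$-smooth function with initial gap at most $\Delta$ and an oracle of variance at most $\sigma^2$ on which every zero-respecting method needs $\Omega(\Delta L\sigma^2/\varepsilon^4)$ queries. Give this instance to all agents. Since there are at most $nB$ queries per round, the first term follows.

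For the second term, we split a chain in the manner of [4, 20] over the pair from the proof of Theorem 3.2(b). Let $\psi(v)=3v^2-2v^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. With $x_0:=1$, define
$$\ell(v,u)=\tfrac12\min\{u,0\}^2-\psi(v)\big(\tfrac\pi2+\arctan u\big),\qquad F(x)=\sum_{j=1}^k\ell(x_{j-1},x_j).$$
The function $\ell$ has a Lipschitz gradient and nonpositive partial derivatives, and $F(0)-\inf F\le\pi k$. If $x_k=0$, the first index $j$ with $x_j<1$ satisfies $\partial_jF(x)\le-1/2$.

Give the odd terms to $\mathcal S_0$ and the even terms to $\mathcal S_1$, multiplied by $n/|\mathcal S_0|\le12$. Give all other agents the zero function. The local smoothness constants are then bounded by a numerical constant.

We have $\partial_v\ell(0,u)=0$ and $\partial_u\ell(0,0)=0$. For $j\ge2$, coordinate $j$ can therefore first be revealed only by a holder of term $j$ who has received coordinate $j-1$. Revealing $x_k$ takes $\Omega((k-1)D)$ rounds. Rescaling the argument by $\Theta(\varepsilon/L)$ and the values by $\Theta(\varepsilon^2/L)$ permits $k=\Theta(L\Delta/\varepsilon^2)$, which gives the second term. ∎

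### C.2 Proof of Theorem 4.2

Use the family from the proof of Theorem 3.2(b), and the instance from Appendix D.4 with $\kappa=2$ and $k=1$. It has $L=2$ and $L\Delta_f+H_0\le2$. Since $\alpha\ge1/6$, the coordinate $x_1^\star$ is at least a positive numerical constant.

Coordinate $1$ of $\hat x^{(t)}$ equals $x_1^\star\theta_t(\delta)$, where $\deg\theta_t\le t$ and $\delta^r$ divides $\theta_t$. Let $K=\min\{T,\lfloor r\sqrt\chi/3\rfloor+1\}$. Strong convexity and Jensen's inequality give
$$\sum_{t<K}\|\nabla f(\hat x^{(t)})\|^2\ge K(x_1^\star)^2\Big(1-\frac1K\sum_{t<K}\theta_t(\delta)\Big)^2.$$
By Lemma 5.2(iii), the last square is at least $1/16$ for some admissible $\delta$. Moreover, $r\sqrt\chi/3\ge\sqrt\tau/41$. Replacing $f_i$ by $\frac L2s^2f_i(\cdot/s)$, with $s^2=2R/L^2$, gives the statement for general $L$ and $R$. ∎

## Appendix D. Proofs for Section 5

For $0<s<1$, the Joukowski map
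$$\phi_s(z):=\frac{1+s^2-s(z+1/z)}{(1+s)^2}$$
sends the unit disc conformally onto the complement of $[g(s)^{-2},1]$ in the Riemann sphere. It sends the unit circle onto that interval. It has a simple pole at $0$ and a simple zero at $s$.

### D.1 Proof of Lemma 5.1

For $\delta\in[1/\chi,1]$, we have $\delta\cdot[g(q)^{-2},1]\subseteq[g(\rho)^{-2},1]$. Hence
$$S_\delta(z):=\phi_q^{-1}\big(\phi_\rho(z)/\delta\big)$$
is a holomorphic self-map of the disc, and $S_\delta(\rho)=q$.

Near the origin, $S_\delta(z)=h(\delta/\phi_\rho(z))$, where $h$ is the local inverse of $1/\phi_q$. Both $h$ and $1/\phi_\rho$ are real power series without a constant term. The coefficient of $z^s$ is therefore a real combination of $\delta,\dots,\delta^s$. ∎

### D.2 Proof of Lemma 5.2

Write $\phi=\phi_{z_0}$, and let $\|\cdot\|$ be the maximum norm on $[1/\chi,1]$. If $u$ is a polynomial of degree at most $T$, then $z^Tu(\phi(z))$ is a polynomial in $z$. The maximum principle gives
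$$|z^Tu(\phi(z))|\le\|u\|\qquad(|z|\le1).\tag{5}$$
We also use Schwarz's lemma in the following form. If $F$ is holomorphic on the disc and vanishes to order $d$ at $z_0$, then
$$|F(\rho)|\le q^d\sup_{|z|<1}|F(z)|.\tag{6}$$

**Part (i).** Write $S_\delta^{k+1}=\sum_sb_s(\delta)z^s$. Each $b_s$ has degree at most $s$ and is divisible by $\delta^{k+1}$. Cauchy's estimate gives $\|b_s\|\le1$. Since $S_\delta(\rho)=q$, the polynomial $\theta=q^{-k-1}\sum_{s\le T}b_s\rho^s$ satisfies $\|1-\theta\|\le q^{-k-1}\sum_{s>T}\rho^s$.

**Part (ii).** Let $\theta_T$ attain $E_{T,k}$, and assume that $\Sigma=\sum_T\rho^{-T}E_{T,k}$ is finite. Define
$$F(z)=1-\Big(1-\frac z\rho\Big)\sum_{T\ge0}\Big(\frac z\rho\Big)^T\big(1-\theta_T(\phi(z))\big).$$
By (5), $F$ is holomorphic on the disc, with $|F|\le1+2\Sigma/\rho$ and $F(\rho)=1$. For $|z|<\rho$, summing the geometric series gives
$$F(z)=\Big(1-\frac z\rho\Big)\sum_{T\ge0}\Big(\frac z\rho\Big)^T\theta_T(\phi(z)),$$
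with locally uniform convergence. Every term vanishes to order $k+1$ at $z_0$. Hence (6) gives $1\le q^{k+1}(1+2\Sigma/\rho)$, which is the first claim. The second is (5) with $u=1-\theta_T$ and $z=z_0$.

**Part (iii).** If $\chi=1$ or $T=0$, then $T<d$ and $E_{T,d-1}=1$. Otherwise, suppose that $\theta$ has degree at most $T$, is divisible by $\delta^d$, and satisfies $\|1-\theta\|\le1/4$. By (5), $z_0^T\le1/4$. We may therefore choose $q$ so that $\rho=2^{-1/T}$. Consider
$$F(z)=\frac{2z^T\theta(\phi(z))}{1-2z^T\big(1-\theta(\phi(z))\big)}.$$
By (5), the denominator has modulus at least $1/2$, and $|F|\le5$. Also $F(\rho)=1$, so (6) gives $q^d\ge1/5$.

Concavity of $\tanh$ gives $g(\rho)=\coth\frac{\log2}{2T}\le3T$. By (1),
$$\log5\ge d\log\frac1q\ge\frac{2d\sqrt\chi}{g(\rho)}\ge\frac{2d\sqrt\chi}{3T}.$$
Since $\log5<2$, this forces $T>d\sqrt\chi/3$. ∎

### D.3 Proof of Lemma 5.3

Let $N_t=N(X_t)$ for $t\ge0$, and let $X_t=N_t=0$ for $t<0$. Put $U_t=\rho^{-t}(X_t-X^\star)$ and $V_t=\rho^{-t}(N_t-N^\star)$. Since $X^\star=\Psi(\rho)N^\star$, we have $U_t=\sum_{s\ge0}\Psi_sV_{t-s}$ for every integer $t$.

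By Parseval's identity, convolution with $(\Psi_s)$ has norm at most $1$ on $\ell_2(\mathbb Z)$. Apply it to $V$ restricted to the times before $t\ge0$. The result agrees with $U$ before time $t$ and equals $U_t-\Psi_0V_t$ at time $t$. Since $\|V_s\|\le\|U_s\|$ for $s\ge0$,
$$\|U_t-\Psi_0V_t\|^2\le\sum_{s<t}\big(\|V_s\|^2-\|U_s\|^2\big)\le\sum_{s<0}\|V_s\|^2=\frac{\rho^2\|N^\star\|^2}{1-\rho^2}.$$
Finally, $\|U_t-\Psi_0V_t\|\ge(1-\|\Psi_0\|)\|U_t\|$. ∎

### D.4 Proof of Lemma 5.4

**The instance.** Write $\mathcal S_j=\mathcal S_{j\bmod2}$. On the coordinates $x_0,\dots,x_k$, define
$$f_i(x)=\frac12\|x\|^2+\frac{\kappa-1}4\sum_{1\le j\le k:\ i\in\mathcal S_j}(x_{j-1}-x_j)^2-\mathbb 1_{\{i\in\mathcal S_0\}}\,x_0.$$
The differences held by one agent involve disjoint coordinates, so this instance belongs to $\mathsf Q_\kappa$.

The Hessian of $f$ is the identity plus $\gamma=\alpha(\kappa-1)/4$ times the Laplacian of a path. The definition of $q$ gives $\gamma(1-q)^2=q$. The optimality equations for $j\ge1$ therefore give $x_j^\star=C(q^j+q^{2k+1-j})$. Summing all the equations gives $\sum_jx_j^\star=\alpha/2$. Hence $C\ge\alpha(1-q)/2$, and
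$$x_k^\star\ge\frac{\alpha(1-q)}2\,q^k.$$

**Divisibility.** Let $d(i,\mathcal S)$ be the least number of weak links on a path from $i$ to $\mathcal S$, and put
$$o(i,j)=jr+\min\{r,\ d(i,\mathcal S_j)\}.$$
We claim that coordinate $j$ of every vector stored by agent $i$ is a polynomial in $\delta$ divisible by $\delta^{o(i,j)}$. Each kind of step preserves this property.

- Combinations clearly do.
- In a round, $o(\cdot,j)$ is constant across links that are not weak. It changes by at most one across a weak link, which contributes a factor $\delta$.
- An oracle call couples coordinates $j-1$ and $j$ only if $i\in\mathcal S_j$, and then $o(i,j-1)=o(i,j)=jr$. Its constant term is nonzero only in coordinate $0$ for $i\in\mathcal S_0$, where $o=0$.

Coordinate $k$ of the output therefore equals $x_k^\star\theta(\delta)$, where $\deg\theta\le T$ and $\delta^{k r}$ divides $\theta$. Its error is at least $x_k^\star E_{T,kr-1}$ for some admissible $\delta$. The output of a fixed method is continuous in $\mathbf W$, so this bound passes from the closure of $\mathsf W$ to $\mathsf W$.

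**The rate.** Take $k=\lceil3T/(r\sqrt\chi)\rceil$. Lemma 5.2(iii) gives $\rho(\mathsf W)\ge q^{3/(r\sqrt\chi)}$. Moreover, $\log(1/q)\le q^{-1/2}-q^{1/2}=\gamma^{-1/2}$. By (1),
$$\Gamma(\mathsf W)\ge\frac{2r\sqrt{\chi\gamma}}3=\frac r3\sqrt{\chi\alpha(\kappa-1)}.\qquad∎$$
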